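\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator*{\osc}{osc}

\title{Constant Step Size SGD in the Non-convex, Non-smooth Regime:\\
Asymptotic Normality Uniformly in the Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

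\begin{abstract}
Yu, Balasubramanian, Volgushev and Erdogdu proved that averages along constant step size stochastic gradient descent (SGD) are asymptotically normal for dissipative objectives that may be non-convex and non-smooth. Their theorem holds at a fixed step size $\eta$ and does not say how many iterations are needed. Under weaker assumptions, we prove a non-asymptotic version that is uniform in $\eta$. Let $\beta$ and $\omega$ be the offsets in the dissipativity and gradient growth conditions, and let $\Lambda=(2+\omega^2/(\beta+\eta))^{1+\beta/\eta}$. We show that SGD mixes in total variation within $\Lambda^{C}/\eta$ steps. With three noise moments and a small enough step size, the standardized Polyak--Ruppert average of $n$ iterates is within $\Lambda^C/\sqrt{n\eta}$ of a normal law. Conversely, $c\Lambda^c/\eta$ iterations are necessary in the worst case. The required run length is thus linear, polynomial or exponential in $1/\eta$, according to the sizes of $\beta$ and $\omega$. The gradient and the law of the noise need only be measurable functions of the parameter.
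\end{abstract}

\section{Introduction}

Averaging the iterates of stochastic gradient descent (SGD) is a standard route to uncertainty quantification in statistical learning~\cite{PJ92}. A normal approximation for the average is useful only if the run is long enough for it to apply, and how long that is depends strongly on the step size. This dependence is well understood for smooth, strongly convex objectives. We determine it for a class of objectives that are neither smooth nor convex.

To minimize $f:\R^d\to\R$, SGD with step size $\eta>0$ and initial point $\theta_0$ computes
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\eta\big(\nabla f(\theta_k)+\xi_{k+1}(\theta_k)\big),\qquad k\ge0,
\end{equation}
where the $\xi_k$ are i.i.d.\ random fields and $\nabla f$ is a fixed Borel selection of the generalized gradient. The iterates form a Markov chain~\cite{DDB20}. Yu, Balasubramanian, Volgushev and Erdogdu~\cite{YBVE21} showed that this chain is geometrically ergodic and satisfies a central limit theorem (CLT) if $f$ is dissipative, $\nabla f$ grows at most linearly, and the noise has an everywhere positive density component.

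Their result is qualitative, and its proof rests on a one-step minorization, which cannot give the correct time scale. For $f(\theta)=\norm\theta^2/2$ with standard Gaussian noise, stationary iterates are about $\sqrt\eta$ apart. One-step laws started that far apart overlap by only $e^{-\Theta(1/\eta)}$, although the chain mixes in $O(1/\eta)$ steps. The usual remedy is to couple two trajectories and compare their gradients, but the assumptions of~\cite{YBVE21} provide no such comparison. We use Krylov--Safonov theory instead. Our contributions are the following.

\begin{itemize}
\item Under weaker assumptions than those of~\cite{YBVE21}, Proposition~\ref{prop:erg} bounds the mixing time by $\Lambda^C/\eta$, with $\Lambda$ defined in~\eqref{eq:Lambda}. Theorem~\ref{thm:clt} is a Berry--Esseen inequality that is uniform in the step size, needs only two noise moments, and implies the CLT of~\cite{YBVE21}.
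\item For the Polyak--Ruppert average, Theorem~\ref{thm:pr} bounds the asymptotic variance from both sides. Under $2+\delta$ noise moments, it gives the normal approximation error $\Lambda^C\big((n\eta)^{-1/2}+n^{-\delta/2}\big)$. Corollary~\ref{cor:ci} yields confidence intervals that remain valid when $\eta\to0$ and $n\to\infty$ together.
\item Theorem~\ref{thm:lower} shows that mixing and normality can both fail for $c\Lambda^c/\eta$ iterations. So $\Lambda$ is the correct complexity parameter, up to the value of its exponent.
\end{itemize}

\textbf{More Related Works.}
The fixed step size CLT of~\cite{YBVE21} has been extended to variational inequalities~\cite{VGCX23} and random reshuffling~\cite{EVV26}, again through qualitative Harris theory. Convergence rates that are explicit in $\eta$ are known for strongly convex objectives~\cite{DDB20,MG23}, for sub-quadratic objectives that are locally strongly convex~\cite{ZHCX25}, and for convex objectives with flat minima~\cite{ZMM26}. These results use contraction of the update in a suitable metric. Gaussian approximation of a single iterate is a different question, studied for example in~\cite{W26}. Contraction rates for non-convex Euler-type schemes appear in~\cite{EM19,DBD19,HMW22}; there the noise is additive and the drift satisfies Lipschitz-type conditions. The exponential scale $e^{\Theta(1/\eta)}$ is familiar from the large deviations theory of smooth non-convex SGD~\cite{AIMM24}.

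Berry--Esseen theorems for geometrically ergodic chains are given in~\cite{Her08,HP10,HLP12,Klo19}. They take the ergodicity constants and the asymptotic variance as inputs, and controlling these two quantities is the main difficulty here. Our tool is the method of Krylov and Safonov~\cite{KS79}. It was developed for lattice walks in~\cite{KT90} and, closest to our setting, for chains with bounded symmetric increments and a uniform component in~\cite{ABP23}. SGD has a drift and unbounded, asymmetric increments, and we need estimates at a fixed time, so we prove all the estimates that we use. To our knowledge, no earlier result gives the dependence on $\eta$ of the mixing time or of the normal approximation in the class of~\cite{YBVE21}.

\medskip
\textbf{Notation.}
We write $\norm\cdot$ for the Euclidean norm, $B(x,r)$ for the closed ball, $|A|$ for Lebesgue measure, $\pi(g)=\int g\,d\pi$, and $\Phi$ for the standard normal distribution function. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $\norm{\mu-\nu}_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. Sets and functions are Borel unless stated otherwise.

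\section{A Central Limit Theorem Uniform in the Step Size}\label{sec:clt}

Fix the dimension $d$ and positive constants $\alpha\le L$, $L_\xi$, $\bar\beta$ and $\bar\eta<2\alpha/(L^2+L_\xi)$. Together with $r_0$ and $\varkappa$ from Assumption~\ref{as:noise}, we call these the \emph{structural constants}. The letters $c,C$ denote positive numbers that depend only on them and may change from line to line. We track the dependence on the three remaining parameters
\[
\eta\in(0,\bar\eta],\qquad \beta\in[0,\bar\beta],\qquad \omega\in[0,1].
\]

\begin{assumption}[Linear growth]\label{as:growth}
For all $\theta\in\R^d$, $\norm{\nabla f(\theta)}\le L(\omega+\norm\theta)$.
\end{assumption}

\begin{assumption}[Dissipativity]\label{as:diss}
For all $\theta\in\R^d$, $\ip{\theta}{\nabla f(\theta)}\ge\alpha\norm\theta^2-\beta$.
\end{assumption}

For $\omega=1$ these are the first two assumptions of~\cite{YBVE21}. The origin is only a reference point, and may be moved to make $\beta$ and $\omega$ small. No continuity is assumed, and the results of this section hold for any Borel vector field in place of $\nabla f$. Define
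\[
\alpha_\dagger=\alpha-\frac{\bar\eta(L^2+L_\xi)}2,\qquad
b=\frac{2+L^2+L_\xi+\bar\eta L^4/\alpha_\dagger}{\alpha_\dagger},\qquad
R^2=b(\beta+\eta),\qquad V(\theta)=1+\frac{\norm\theta^2}{R^2}.
\]

\begin{assumption}[Noise sequence]\label{as:noise}
The $\xi_k$ are i.i.d.\ jointly measurable random fields with $\E\xi_1(\theta)=0$ and $\E\norm{\xi_1(\theta)}^2\le L_\xi(1+\norm\theta^2)$ for all $\theta$. There are $r_0>0$ and $\varkappa:(0,\infty)\to(0,1]$ such that
\[
\PP\big(\nabla f(\theta)+\xi_1(\theta)\in A\big)\ge\varkappa(\epsilon)
\quad\text{whenever }\ \norm\theta\le3R,\ \ A\subset B(0,r_0),\ \ |A|\ge\epsilon>0 .
\]
\end{assumption}

This condition follows from the noise assumption of~\cite{YBVE21}, with $r_0$ and $\varkappa$ independent of $\eta$ (Lemma~\ref{lem:compare}). Unlike that assumption, it allows bounded noise. We normalize $L_\xi$ as in the proofs of~\cite{YBVE21}, where the step size satisfies $\eta<\alpha/(3L^2+L_\xi)$, so our range of step sizes is also larger.

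All of our bounds are expressed through
\begin{equation}\label{eq:Lambda}
\Lambda=\Big(2+\frac{\omega^2}{\beta+\eta}\Big)^{1+\beta/\eta}.
\end{equation}

\begin{proposition}[Mixing time of SGD]\label{prop:erg}
Under Assumptions~\ref{as:growth}--\ref{as:noise}, the chain~\eqref{eq:sgd} has a unique stationary distribution $\pi_\eta$, and $\pi_\eta(V)\le2$. There is a structural constant $C_0$ such that $T:=\Lambda^{C_0}/\eta\ge1$ and
\[
\sup_{|\phi|\le V}\big|\E\phi(\theta_k)-\pi_\eta(\phi)\big|\le C\,V(\theta_0)\,e^{-k/T}
\qquad\text{for all }\theta_0\in\R^d,\ k\ge0 .
\]
\end{proposition}

For a test function $\phi$, put
\[
S_n(\phi)=\sum_{k=0}^{n-1}\big[\phi(\theta_k)-\pi_\eta(\phi)\big],\qquad
\sigma^2(\phi)=\lim_{n\to\infty}\frac1n\E_{\pi_\eta}S_n(\phi)^2 .
\]
When $\sigma(\phi)>0$, we measure the error of the normal approximation by
\[
\Delta_n(\phi)=\sup_{z\in\R}\big|\PP\big(S_n(\phi)\le z\,\sigma(\phi)\sqrt n\big)-\Phi(z)\big| .
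\]

\begin{theorem}[Uniform CLT]\label{thm:clt}
Let Assumptions~\ref{as:growth}--\ref{as:noise} hold, and let $|\phi|\le W:=V^\gamma$ for some $\gamma\in[\frac13,\frac12]$. Then $\sigma^2=\sigma^2(\phi)$ exists and is at most $CT$. If $\sigma=0$, then $n^{-1/2}S_n(\phi)\to0$ in probability. If $\sigma>0$, then for all $n\ge1$ and $\theta_0\in\R^d$,
\begin{equation}\label{eq:be}
\Delta_n(\phi)\le C\,V(\theta_0)\,\frac{T}{\sigma^2}\;
\pi_\eta\Big(W^2\Big(1\wedge\frac{TW}{\sigma\sqrt n}\Big)\Big).
\end{equation}
\end{theorem}

At a fixed step size, every function of linear growth is bounded by a multiple of $V^{1/2}$, and the right side of~\eqref{eq:be} tends to zero by dominated convergence. This recovers \cite[Theorem 2.1]{YBVE21}. For $|\phi|\le V^{1/3}$, which includes the indicator of any Borel set, we obtain $\Delta_n(\phi)\le CV(\theta_0)T^2/(\sigma^3\sqrt n)$ with only two noise moments.

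To use~\eqref{eq:be} as $\eta\to0$, one needs a lower bound on $\sigma$. The next theorem supplies it for the Polyak--Ruppert average. For a unit vector $v$, let $\phi_v(\theta)=\ip v\theta$.

\begin{theorem}[Polyak--Ruppert average]\label{thm:pr}
Let Assumptions~\ref{as:growth}--\ref{as:noise} hold and let $\norm v=1$.
\begin{enumerate}[label=(\alph*)]
\item We have $\Lambda^{-C}\le\sigma^2(\phi_v)\le\Lambda^C$.
\item Suppose also that $\E\norm{\xi_1(\theta)}^{2+\delta}\le L_\xi'(1+\norm\theta^{2+\delta})$ for all $\theta$ and some $\delta\in(0,1]$, and count $\delta,L'_\xi$ among the structural constants. There is a structural $\eta_1>0$ such that, for all $\eta\le\eta_1$, $n\ge1$ and $\theta_0\in\R^d$,
\begin{equation}\label{eq:pr}
\Delta_n(\phi_v)\le V(\theta_0)\,e_n,\qquad\text{where}\quad
e_n:=\Lambda^C\Big(\frac1{\sqrt{n\eta}}+\frac1{n^{\delta/2}}\Big).
\end{equation}
\end{enumerate}
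\end{theorem}

If $\beta+\omega^2=O(\eta)$, then $\Lambda$ is bounded. The variance is then of order one and, for bounded $V(\theta_0)$, the CLT holds whenever $n\eta\to\infty$, just as for a quadratic. This is so even if $\nabla f$ is discontinuous in every neighborhood of the minimizer. A burn-in removes the factor $V(\theta_0)$, and the classical method of batch means~\cite{GI90} removes the unknown variance.

\begin{corollary}[Confidence intervals]\label{cor:ci}
In the setting of Theorem~\ref{thm:pr}(b), fix $J\ge2$ and discard the first $k_0\ge(\alpha_\dagger\eta)^{-1}\log V(\theta_0)$ iterates. Let $A_1,\dots,A_J$ be the averages of $\phi_v$ over the next $J$ blocks of length $n$, with sample mean $\bar A$ and sample variance $\hat s^2=(J-1)^{-1}\sum_j(A_j-\bar A)^2$. Consider any sequence of problems, step sizes and block lengths with common structural constants and $e_n\to0$. Along it, $\sqrt J(\bar A-\pi_\eta(\phi_v))/\hat s$ converges in law to Student's $t$ distribution with $J-1$ degrees of freedom.
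\end{corollary}

\section{Sharpness of the Step Size Dependence}\label{sec:lower}

We show that neither the time scale nor the rate $(n\eta)^{-1/2}$ in Section~\ref{sec:clt} can be improved.

\subsection{The Number of Iterations}

\begin{theorem}\label{thm:lower}
For each $d\ge5$ there are structural constants and $s_0>0$ with the following property. Let $\omega\in[0,1]$, $\beta\ge0$ and $\eta>0$ satisfy $\beta+\eta\le s_0$. Then there are a locally Lipschitz $f$ and a bounded noise, independent of $\theta$, that satisfy Assumptions~\ref{as:growth}--\ref{as:noise}, together with a unit vector $v$ and a point $\theta_0$ with $V(\theta_0)\le C$, such that
\[
\Delta_n(\phi_v)\ge\frac14\quad\text{and}\quad\norm{\mathrm{Law}(\theta_n)-\pi_\eta}_{\rm TV}\ge\frac14
\qquad\text{for all }1\le n\le\frac{c\,\Lambda^c}{\eta}.
\]
\end{theorem}

Together with Theorem~\ref{thm:pr}(b), this identifies the worst-case number of iterations needed for a normal approximation of fixed accuracy as $\Lambda^{\Theta(1)}/\eta$, up to constant factors. In particular, as $\eta\to0$:
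\begin{center}
\begin{tabular}{ll}
\hline
Regime & Worst-case number of iterations\\ \hline
$\beta=O(\eta)$, $\omega=O(\sqrt\eta)$ & $\Theta(1/\eta)$\\
$\beta=O(\eta)$, $\omega>0$ fixed & $\eta^{-1-\Theta(1)}$\\
$\beta\in(0,s_0)$ fixed & $e^{\Theta(1/\eta)}$\\ \hline
\end{tabular}
\end{center}
The slowdown in the second row occurs even for $\beta=0$, when $f$ increases along every ray from its minimizer. In our example, two valleys communicate only through a small neighborhood of the minimizer. This is the only case of the proof that uses $d\ge5$.

\subsection{The Rate of Normal Approximation}

Take $f(\theta)=\norm\theta^2/2$, standard Gaussian noise and $\theta_0=\sqrt\eta\,v$, so that $\Lambda=2$ and $V(\theta_0)\le C$. Then $S_n(\phi_v)$ is Gaussian with mean $(1-(1-\eta)^n)/\sqrt\eta$ and variance at most $n$. Evaluating its distribution function at zero gives $\Delta_n(\phi_v)\ge c/\sqrt{n\eta}$ for $n\eta\ge1$. Hence the first term of~\eqref{eq:pr} has the right order. The second term is the usual rate for i.i.d.\ sums with $2+\delta$ moments.

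\section{Examples}

In both examples the noise may be any field that satisfies Assumption~\ref{as:noise} and the moment condition of Theorem~\ref{thm:pr}(b) with $\delta=1$. Its law may depend discontinuously on $\theta$.

\subsection{Non-convexity at every scale}

For $d\ge2$ and $\lambda>1$, let $f(\theta)=\frac12\norm\theta^2+\lambda\sum_{i<j}|\theta^i\theta^j|$, where the $\theta^i$ are the coordinates of $\theta$. In each open orthant the Hessian has the negative eigenvalue $1-\lambda$, and the gradient jumps across the coordinate hyperplanes. So $\nabla f$ has no linearization at the minimizer. By homogeneity, $\ip\theta{\nabla f(\theta)}=2f(\theta)\ge\norm\theta^2$ and $\norm{\nabla f(\theta)}\le(1+\lambda d)\norm\theta$. Thus $\beta=\omega=0$, the mixing time is $O(1/\eta)$, and $\Delta_n(\phi_v)\le CV(\theta_0)/\sqrt{n\eta}$.

\subsection{Lipschitz perturbations of a strongly convex risk}

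Let $f=f_0+g$, where $f_0$ is $\mu$-strongly convex, has a Lipschitz gradient and is minimized at the origin, and $g$ is any $\omega$-Lipschitz function. This covers least squares with a non-convex Lipschitz sparsity penalty, and ridge-regularized robust regression as in~\cite{YBVE21}. Assumption~\ref{as:diss} holds with $\alpha=\mu/2$ and $\beta=\omega^2/(2\mu)$, so
\[
\Delta_n(\phi_v)\le CV(\theta_0)\,e^{C\omega^2/\eta}/\sqrt{n\eta}.
\]
A perturbation of size $\omega=O(\sqrt\eta)$ therefore costs only a constant, however rough it is. If also $\ip\theta{\nabla g(\theta)}\ge0$, we may take $\beta=0$ and replace the exponential by $(2+\omega^2/\eta)^C$.

\section{Discussions}

We have determined, up to the exponent of $\Lambda$, how long constant step size SGD must run before its averages are approximately normal. Three limitations remain. The constants and exponents depend on the dimension, and we have not tracked how. Assumption~\ref{as:noise} excludes purely discrete noise. Finally, as in~\cite{YBVE21}, the intervals of Corollary~\ref{cor:ci} cover the stationary mean, so inference for a critical point also needs a bias bound, such as those proved there.

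\appendix
\section{Proofs for Sections~\ref{sec:clt} and~\ref{sec:lower}}

\subsection{Preliminaries and Additional Notation}

Write $P$ for the transition kernel, $\pi=\pi_\eta$, $s=\beta+\eta$ and $M=s/\eta$. Since $\Lambda\ge2^M\ge2$, constants and powers of $M$ can be absorbed into $\Lambda^C$. We put $\tau_A=\inf\{k\ge0:X_k\in A\}$ for the chain $(X_k)$ under discussion.

\begin{lemma}\label{lem:compare}
Let Assumption~\ref{as:growth} hold. Suppose, as in~\cite{YBVE21}, that the law of $\xi_1(\theta)$ has a component with density $p_\theta$, and that $\inf_{\theta\in D}p_\theta(t)>0$ for each $t$ and each bounded set $D$. Then the last condition of Assumption~\ref{as:noise} holds with $r_0=1$ and with $\varkappa$ independent of $(\eta,\beta,\omega)$.
\end{lemma}
\begin{proof}
Let $\bar R^2=b(\bar\beta+\bar\eta)$ and $B=B(0,1+L(1+3\bar R))$. The sets $\{t\in B:\inf_{\norm\theta\le3\bar R}p_\theta(t)\ge1/j\}$, which need not be measurable, increase to $B$. Their outer measures therefore tend to $|B|$. So for some $j=j(\epsilon)$ we have $|B\cap\{p_\theta<1/j\}|\le\epsilon/2$ for all $\norm\theta\le3\bar R$. Since $A-\nabla f(\theta)\subset B$, we may take $\varkappa(\epsilon)=1\wedge\frac{\epsilon}{2j}$.
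\end{proof}

\begin{lemma}[Lyapunov condition]\label{lem:drift}
The function $U=V-1$ satisfies $P^kU\le e^{-\alpha_\dagger\eta k}U+1$. In particular, $P^kV\le2V$.
\end{lemma}
\begin{proof}
Expanding the square and using the three assumptions gives
\[
\E_\theta\norm{\theta_1}^2\le(1-2\alpha_\dagger\eta)\norm\theta^2+2\eta\beta+\eta^2\big(2L^2\norm\theta+L^2+L_\xi\big).
\]
Since $2\eta^2L^2\norm\theta\le\alpha_\dagger\eta\norm\theta^2+\eta^3L^4/\alpha_\dagger$, we get $PU\le(1-\alpha_\dagger\eta)U+\alpha_\dagger\eta$. Also $\alpha_\dagger\eta\le\alpha^2/(2L^2)<1$, so this inequality can be iterated.
\end{proof}

We next rescale the chain so that its steps have order one. Put
\[
X_k=\frac{\theta_k}{\eta r_0},\qquad D_0=\frac R{\eta r_0},\qquad N=\frac{\sqrt b}{r_0(\omega+\sqrt s)} .
\]
Assumption~\ref{as:noise} remains true when $r_0$ is decreased, so we may assume $N\ge1$ for all admissible $(\eta,\beta,\omega)$. Note that
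\begin{equation}\label{eq:scales}
D_0/N=M(1+\omega/\sqrt s)\ge1,\qquad D_0^2\le CM/\eta,\qquad \eta N^2\ge\Lambda^{-C}.
\end{equation}
From any $x\in B(0,3D_0)$, the increment $\zeta=X_1-x$ satisfies
\begin{equation}\label{eq:reg}
\E_x\norm\zeta^2\le K,\qquad\norm{\E_x\zeta}\le\frac KN,\qquad
\PP_x(\zeta\in A)\ge\varkappa'(\epsilon)\ \text{ if }A\subset B(0,1),\ |A|\ge\epsilon,
\end{equation}
for a structural constant $K$ and a structural function $\varkappa'>0$. By Assumption~\ref{as:diss}, we may also assume
\begin{equation}\label{eq:radial}
\ip x{\E_x\zeta}\le KM .
\end{equation}
Call a kernel \emph{regular} if~\eqref{eq:reg} holds at every $x\in\R^d$. If we make the increments from points outside $B(0,3D_0)$ uniform on $B(0,1)$, and adjust $K$ and $\varkappa'$, we obtain a regular kernel $\tilde P$. The two chains agree until they leave $B(0,3D_0)$.

The proof of Proposition~\ref{prop:erg} has two parts. At scales below $N$ the drift is a bounded perturbation, and nearby chains couple with probability at least $c$. Reaching the scale $N$ from the scale $D_0$ has probability at least $\Lambda^{-C}$.

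\subsection{Hitting and Regularity Estimates}

\begin{lemma}[Barrier]\label{lem:barrier}
Let $(Y_k)$ be a Markov chain in a Euclidean space. Let $0<r\le D$, $m\ge1$, $A\ge1$ and $\kappa\in(0,1]$. Suppose that, whenever $r<\norm y\le3D/2$,
\[
\E_y\norm{Y_1}^2-\norm y^2\le A\Big(m\wedge\frac{\norm y}r\Big),\qquad
\PP_y\big(\norm{Y_1}\le\norm y-\kappa\big)\ge\kappa .
\]
Then, for a constant $C'=C'(A,\kappa)$ and $p=(2+D/(mr))^{-C'm}$, the following holds. From any point of $B(0,D)$, with probability at least $p$, the chain enters $B(0,r)$ within $D^2/p$ steps and before leaving $B(0,3D/2)$.
\end{lemma}
\begin{proof}
Put $a=mr$, $q=16Am/\kappa^3$, $D_+=3D/2$ and $\psi(t)=(\sqrt t+a)^{-q}$. The functions $-\psi'$ and $\psi''$ are positive and decreasing, and
\[
-\psi'(\varrho^2)=\frac{q}{2\varrho(\varrho+a)^{q+1}},\qquad
\psi''(\varrho^2)\ge\frac{q\,|\psi'(\varrho^2)|}{2\varrho(\varrho+a)} .
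\]
Let $\varrho=\norm y\in(r,D_+]$. The remainder $\psi(t)-\psi(\varrho^2)-\psi'(\varrho^2)(t-\varrho^2)$ is nonnegative for all $t\ge0$. It is at least $\frac12\psi''(\varrho^2)\kappa^2\varrho^2$ when $\sqrt t\le\varrho-\kappa$. Since $\varrho/(\varrho+a)\ge(m\wedge\frac\varrho r)/(2m)$, we obtain
\[
\E_y\psi(\norm{Y_1}^2)-\psi(\varrho^2)\ge|\psi'(\varrho^2)|
\Big[\frac{\kappa^3q\varrho}{4(\varrho+a)}-A\Big(m\wedge\frac\varrho r\Big)\Big]\ge|\psi'(D_+^2)| .
\]
Let $\tau$ be the exit time from $\{r<\norm y\le D_+\}$ and put $p_0=(1+D_+/a)^{-q-1}$. As $0\le\psi\le a^{-q}$, optional stopping gives $\E\tau\le2D_+a/(qp_0)\le D^2/p_0$. For a start in $B(0,D)$ it also gives
\[
\PP(\norm{Y_\tau}\le r)\ge a^q\big[(D+a)^{-q}-(D_++a)^{-q}\big]\ge\frac{qD}{2a}\,p_0\ge p_0 .
\]
By Markov's inequality, $\PP(\tau>2D^2/p_0^2)\le p_0/2$. Hence any $p\le p_0^2/2$ has the stated property.
\end{proof}

The second hypothesis of Lemma~\ref{lem:barrier} follows from~\eqref{eq:reg} whenever $r$ is bounded below. Indeed, with $\kappa'=(r\wedge1)/3$, any increment in $B(-2\kappa'y/\norm y,\kappa')\subset B(0,1)$ decreases the norm by at least $\kappa'$. The same applies to a pair of independent chains in $\R^{2d}$, because this ball contains a product of two balls of radius $\kappa'/2$.

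\emph{In the rest of this subsection, $P$ is an arbitrary regular kernel and $(X_k)$ is its chain.}

\begin{lemma}\label{lem:local}
Let $H\ge1$, and let $c_H,C_H$ denote positive constants that may also depend on $H$.
\begin{enumerate}[label=(\alph*)]
\item $\PP_x(\max_{k\le n}\norm{X_k-x}\ge u)\le C(n+n^2/N^2)/u^2$ for all $u>0$.
\item Let $1/H\le r\le HN$, $r\le D\le Hr$ and $x\in B(z,D)$. With probability at least $c_H$, the chain enters $B(z,r)$ within $C_Hr^2$ steps and before leaving $B(z,3D/2)$.
\item If $x\in B(z,\frac12)$, $A\subset B(z,\frac12)$, $|A|\ge1/H$ and $1\le k\le H$, then $\PP_x(X_k\in A)\ge c_H$.
\item If $1\le r\le N$ and $k\le Hr^2$, then $\PP_x(\norm{X_k-x}\le r)\ge c_H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Doob's inequality, since the accumulated drift is at most $nK/N$. Part (b) is Lemma~\ref{lem:barrier} for $X_k-z$ with $m=1$. For (c), apply~\eqref{eq:reg} $k$ times, keeping the chain in $B(z,\frac12)$.

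For bounded $r$, (d) follows from (c). For large $r$, start anywhere in $B(x,r/2)$. By (b), with probability at least $c$ the chain enters $B(x,r/4)$ before leaving $B(x,3r/4)$. By (a), it then stays in $B(x,r/2)$ for $\lceil cr^2\rceil$ steps with probability at least $\frac12$. Repeating this $\lceil H/c\rceil$ times keeps the chain in $B(x,r)$ up to time $Hr^2$.
\end{proof}

The next two lemmas follow the scheme of~\cite{KS79,ABP23}. The contact point argument adapts ideas of~\cite{Sav07,CS09}. Cubes are half-open. A cube is \emph{admissible} if its side is $2^j\ell_0\le N$ for an integer $j\ge0$, where $\ell_0=1/(4\sqrt d)$.

\begin{lemma}[Hitting measurable sets]\label{lem:growth}
Let $Q$ be an admissible cube of side $\ell$, and let $A\subset Q$ satisfy $|A|\ge|Q|/2$. Then $\PP_x(\tau_A\le C\ell^2)\ge c$ for all $x\in Q$.
\end{lemma}
\begin{proof}
Subdivide $Q$ dyadically down to \emph{cells} of side $\ell_0$, which have diameter $\frac14$. Given a union of cells $E$, call a cube $Q'$ of this subdivision \emph{heavy} for $E$ if $|Q'\setminus E|<\delta_0|Q'|$. Here $\delta_0\le(\ell_0/16)^d$ is a small structural constant.

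\textbf{Step 1}: \emph{If $Q'$ is heavy for $E$, with center $z$ and side $l$, then $\PP_x(\tau_E\le Cl^2)\ge c$ for all $x\in B(z,2\sqrt d\,l)$.}
By Lemma~\ref{lem:local}(b), it suffices to treat $x\in B:=B(z,l/16)$. If $l\le16$, then $Q'\subset E$ and we are done. Otherwise put $u(x)=\E_xe^{-\tau_E/l^2}$ and $a=16/l^2<\frac1{16}$. Then $0\le u\le1$ and $u=1$ on $E$. Outside $E$ we have $Pu=e^{1/l^2}u\le u+a$. It is enough to show $u\ge\frac14$ on $B$, since this gives $\PP_x(\tau_E\le3l^2)\ge\frac14-e^{-3}>0$.

Suppose that $u<\frac14$ at some point of $B$. For $y\in B$, define
\[
m_y=\inf_{x\in\R^d}\{u(x)+a\norm{x-y}^2\}<\tfrac12,\qquad w_y(x)=u(x)+a\norm{x-y}^2-m_y\ge0,
\]
and choose $x_y$ with $w_y(x_y)\le a$. Then $u(x_y)<1$ and $\norm{x_y-y}<l/4$, so $x_y\in Q'\setminus E$. By~\eqref{eq:reg} and $l\le N$,
\begin{equation}\label{eq:contact}
Pw_y(x_y)\le2a+a\big(2\norm{x_y-y}K/N+K\big)\le Ca .
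\end{equation}
Suppose that $y\ne y'$ and that $x_y,x_{y'}$ lie in the same cell. The function $w_y-w_{y'}$ is affine with gradient $2a(y'-y)$, and it is at least $-a$ at $x_{y'}$. Since $w_{y'}\ge0$,
\[
w_y(x)\ge-a+2a\ip{y'-y}{x-x_{y'}}\qquad\text{for all }x .
\]
With $e=(y'-y)/\norm{y'-y}$, this gives $w_y\ge a(\norm{y'-y}/2-1)$ on $B(x_y+\frac34e,\frac14)$. The chain moves from $x_y$ into this ball with probability at least $c$. Hence~\eqref{eq:contact} forces $\norm{y-y'}\le C$.

Group the points $y\in B$ by the cell that contains $x_y$. This covers $B$ by at most $\delta_0(l/\ell_0)^d$ sets of diameter at most $C$. So $|B|\le C\delta_0l^d$, which is false for small $\delta_0$.

\textbf{Step 2}: Let $E_0$ be the union of the cells in which $A$ has density at least $\frac14$. Then $|E_0|\ge|Q|/4$. By~\eqref{eq:reg}, the chain moves from any point of $E_0$ into $A$ in one step with probability at least $c$.

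If $Q$ is not heavy for $E_i$, let $E_{i+1}$ be the union of the parents of the maximal cubes that are heavy for $E_i$. These parents cover $E_i$ and are not heavy, and the maximal ones among them are disjoint. Hence $|E_i|\le(1-\delta_0)|E_{i+1}|$. By Step 1, $\PP_x(\tau_{E_i}\le C\ell^2)\ge c$ for all $x\in E_{i+1}$.

The volumes grow geometrically, so $Q$ is heavy for $E_i$ for some $i\le\delta_0^{-1}\log4$. Step 1 then applies to $Q$ itself. The strong Markov property along $Q\to E_i\to\dots\to E_0\to A$ completes the proof.
\end{proof}

\begin{lemma}[Regularity in space]\label{lem:space}
For each $\epsilon>0$ there is $C_\epsilon\ge1$ such that, for all bounded $u$, all $z\in\R^d$ and all $1\le r\le N/C_\epsilon$,
\[
\osc_{B(z,r)}u\le\epsilon\norm u_\infty+C_\epsilon r^2\norm{Pu-u}_\infty .
\]
\end{lemma}
\begin{proof}
Let $1\le r\le N/4$. Take an admissible cube $Q$ with center $z$ and side in $(2r,4r]$. Let $\mu$ be a median of $u$ on $Q$, and put $A=Q\cap\{u\le\mu\}$ and $\tau=\tau_A\wedge\lceil Cr^2\rceil$. Fix $x\in B(z,r)$ and $H\ge2\sqrt d$. By Lemmas~\ref{lem:growth} and~\ref{lem:local}(a),
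\[
\PP_x(X_\tau\in A)\ge c,\qquad\PP_x\big(X_\tau\notin B(z,Hr)\big)\le C/H^2,
\]
with $c,C$ independent of $H$. With $\bar u=\sup_{B(z,Hr)}u\ge\mu$, Dynkin's formula gives
\[
u(x)\le\bar u-c(\bar u-\mu)+CH^{-2}\norm u_\infty+Cr^2\norm{Pu-u}_\infty .
\]
Adding the same bound for $-u$, with median $-\mu$, we get
\[
\osc_{B(z,r)}u\le(1-c)\osc_{B(z,Hr)}u+CH^{-2}\norm u_\infty+Cr^2\norm{Pu-u}_\infty .
\]
If $4H^jr\le N$, iterating $j$ times bounds the left side by
\[
\big(2(1-c)^j+CH^{-2}\big)\norm u_\infty+CjH^{2j}r^2\norm{Pu-u}_\infty .
\]
Now choose $j$ and $H$ large in terms of $\epsilon$.
\end{proof}

To apply Lemma~\ref{lem:space} to $u=P^ng$, we need a bound on time differences. Deducing such a bound from elliptic estimates is in the spirit of~\cite{Ste74}, and our argument is modeled on the zero--two law~\cite{OS70}.

\begin{lemma}[Regularity in time]\label{lem:time}
Let $a_n=\sup_{\norm g_\infty\le1}\norm{P^n(P-I)g}_\infty$. Then $a_n\le C/n$ for $1\le n\le N^2$.
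\end{lemma}
\begin{proof}
Let $\Gamma=\max_{1\le n\le N^2}na_n$, and fix $n$ attaining the maximum. We may assume that $\Gamma$ exceeds a large structural constant. Put $m=1/a_n=n/\Gamma\ge\frac12$ and $J=\lceil5m\rceil\le7n/\Gamma$. Choose $g$ with $\norm g_\infty\le1$ and a point $x$ such that the functions $v_k=mP^k(P-I)g$ satisfy $v_n(x)\ge1-1/\Gamma$. For $n-J\le k\le n$, the definition of $\Gamma$ gives
\begin{equation}\label{eq:vk}
\norm{v_k}_\infty\le\frac nk\le1+\frac{14}\Gamma\le2,\qquad
\norm{Pv_k-v_k}_\infty\le m\,a_{\lfloor k/2\rfloor}^2\le\frac{16}m .
\end{equation}
Moreover, $\sum_{j=1}^Jv_{n-j}=m(P^ng-P^{n-J}g)\le2J/5$. So at every point, at least one of these $J$ functions is at most $\frac25$. We claim that
\begin{equation}\label{eq:claim}
\PP_x\big(v_{n-j}(X_j)\le\tfrac34\big)\ge c\qquad\text{for some }1\le j\le J .
\end{equation}
Let $C_*$ be the constant of Lemma~\ref{lem:space} for $\epsilon=\frac1{16}$, and put $r^2=m/(128C_*)$. Since $m\le N^2/\Gamma$ and $\Gamma$ is large, $r\le N/C_*$.

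If $r\ge1$, choose $j$ with $v_{n-j}(x)\le\frac25$. By Lemma~\ref{lem:space} and~\eqref{eq:vk}, $v_{n-j}\le\frac25+\frac14$ on $B(x,r)$. As $j\le Cr^2$, Lemma~\ref{lem:local}(d) gives~\eqref{eq:claim}. If $r<1$, then $J\le C$, and for some $j$ the set $\{v_{n-j}\le\frac25\}$ fills at least a fraction $1/J$ of $B(x,\frac12)$. Then Lemma~\ref{lem:local}(c) gives~\eqref{eq:claim}.

Finally, \eqref{eq:vk} and~\eqref{eq:claim} yield
\[
1-\frac1\Gamma\le v_n(x)=\E_xv_{n-j}(X_j)\le1+\frac{14}\Gamma-\frac c4 ,
\]
so $\Gamma\le60/c$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:erg} and Theorem~\ref{thm:clt}}

From now on, $P$ is again the SGD kernel, in original or rescaled coordinates.

\begin{lemma}[Local overlap]\label{lem:overlap}
There are a structural $\epsilon_0\in(0,1]$ and an integer $1\le n_0\le N^2$ such that $\norm{P^{n_0}(x,\cdot)-P^{n_0}(x',\cdot)}_{\rm TV}\le1-c$ for all $x,x'\in B(0,\epsilon_0N)$.
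\end{lemma}
\begin{proof}
First let $N\ge N_1$, a large structural constant, and take $n_0=\lfloor\epsilon_1N^2\rfloor$. By Lemma~\ref{lem:local}(a), for small $\epsilon_1$ a chain started in $B(0,N)$ leaves $B(0,3D_0)$ by time $n_0$ with probability at most $\frac18$. For $0\le g\le1$ and small $\epsilon_2$, Lemmas~\ref{lem:space} and~\ref{lem:time} give
\[
\osc_{B(0,\epsilon_2N)}\tilde P^{n_0}g\le\tfrac18+C\epsilon_2^2/\epsilon_1\le\tfrac14 .
\]
Here $N_1$ is chosen last, so that $n_0\ge1$ and $\epsilon_2N\ge1$. The total variation distance is therefore at most $\frac12$ on $B(0,\epsilon_2N)$.

Put $\epsilon_0=\epsilon_2\wedge\frac1{2N_1}$. If $N<N_1$, take $n_0=1$ and note that $x,x'\in B(0,\frac12)$. For any set $A$, one of $A$ and $A^c$ fills at least half of this ball. By Lemma~\ref{lem:local}(c), that set has probability at least $c$ from both points.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erg}]
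\textbf{Step 1}: We establish overlap at the scale $R$. Let $Y_k=(X_k,X_k')$ be a pair of independent rescaled chains. By~\eqref{eq:reg} and~\eqref{eq:radial}, for $\norm y\le3D_0$,
\[
\E_y\norm{Y_1}^2-\norm y^2\le4K\Big(M\wedge\frac{\norm y}N\Big)+2K .
\]
So Lemma~\ref{lem:barrier} applies with $r=\epsilon_0N$, $D=2D_0$ and $m=M$. By~\eqref{eq:scales}, it gives
\[
p=\big(2+2(1+\omega/\sqrt s)/\epsilon_0\big)^{-CM}\ge\Lambda^{-C},\qquad D^2/p+n_0\le\Lambda^C/\eta .
\]
Apply the strong Markov property and Lemma~\ref{lem:overlap} when $Y_k$ enters $B(0,r)$. We obtain $\varepsilon\in[\Lambda^{-C},1]$ and an integer $T_0\le\Lambda^C/\eta$ such that, with $U=V-1$,
\[
\norm{P^{T_0}(\theta,\cdot)-P^{T_0}(\theta',\cdot)}_{\rm TV}\le1-\varepsilon
\qquad\text{whenever }u:=U(\theta)+U(\theta')\le4 .
\]
Increasing $T_0$ if necessary, we also have $P^{T_0}U\le U/4+1$ by Lemma~\ref{lem:drift}.

\textbf{Step 2}: We use the weighted metric of~\cite{HM11}. Put $\lambda=\varepsilon/6$ and $\mathsf d(\theta,\theta')=\mathbf 1\{\theta\ne\theta'\}(1+\lambda u)$. Take a maximal coupling of the two $T_0$-step laws. If $u\le4$, the mean of $\mathsf d$ is at most $1-\varepsilon+3\lambda$. If $u>4$, it is at most $1+3\lambda u/4$. In both cases it is at most $(1-\varepsilon/12)(1+\lambda u)$. So $P^{T_0}$ contracts $\mathsf d$-Lipschitz constants by the factor $1-\varepsilon/12$.

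Let $|\phi|\le V$. For every $i$ we have $|P^i\phi|\le2V$, so $P^i\phi$ is $(2/\lambda)$-Lipschitz for $\mathsf d$. Hence
\[
\frac{|P^k\phi(\theta)-P^k\phi(\theta')|}{V(\theta)+V(\theta')}
\le2\wedge\Big(\frac C\varepsilon e^{-\varepsilon k/(12T_0)}\Big)\le Ce^{-\varepsilon^2k/(12T_0)},
\]
where we used $x\wedge y\le x^{1-\varepsilon}y^\varepsilon$ and $\varepsilon^{-\varepsilon}\le2$. Choose $C_0$ so that $T\ge12T_0/\varepsilon^2$.

Integrating $\theta'$ against $P(\theta,\cdot)$ shows that $P^k(\theta,\cdot)$ is Cauchy in the $V$-weighted variation norm. Its limit $\pi$ is stationary and does not depend on $\theta$, so it is the only stationary law. Lemma~\ref{lem:drift} gives $\pi(V)\le2$. Integrating $\theta'$ against $\pi$ gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We combine Nagaev's Fourier method with a martingale reduction, as in~\cite{Her08,HP10}. Working with blocks of length of order $T$ keeps all constants structural.

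\textbf{Step 1}: We reduce to a martingale. Let $h=\phi-\pi(\phi)$ and $\mu_k=P^k(\theta,\cdot)-\pi$. Proposition~\ref{prop:erg} and H\"older's inequality give
\begin{equation}\label{eq:Wmix}
|\mu_k|(W^j)\le CW(\theta)^je^{-k/(3T)},\qquad j=1,2 .
\end{equation}
So $\hat h=\sum_{k\ge0}P^kh$ satisfies $|\hat h|\le CTW$ and $\hat h-P\hat h=h$. Therefore
\begin{equation}\label{eq:mart}
\cM_n=S_n(\phi)+\hat h(\theta_n)-\hat h(\theta_0)
\end{equation}
is a square integrable martingale. Its increments are stationary under $\pi$, so $\sigma^2$ exists and $\E_\pi\cM_n^2=n\sigma^2$.

Suppose $\sigma=0$. The function $\theta\mapsto\E_\theta\cM_1^2$ is at most $CT^2V$ and has $\pi$-mean zero. By Proposition~\ref{prop:erg}, $\E_{\theta_0}\cM_n^2$ is bounded in $n$, and hence so is $\E_{\theta_0}S_n(\phi)^2$. This settles the case $\sigma=0$.

Let $T_1=\lceil C_1T\rceil$, with $C_1\ge1$ to be chosen, and put $Y=\cM_{T_1}/T_1$. Then $\bar Y:=|Y|+W(\theta_{T_1})$ is at most $C$ times a convex combination of $W(\theta_0),\dots,W(\theta_{T_1})$. Thus
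\[
\E_\theta Y=0,\qquad\E_\theta\bar Y^2\le CW(\theta)^2,\qquad\varsigma^2:=\E_\pi Y^2=\sigma^2/T_1\le C,
\]
with $C$ independent of $C_1$. In particular, $\sigma^2\le CT$.

Define $\cE(t)=\pi\big(W^2(1\wedge|t|W)\big)$. Then $\cE(t)\ge1\wedge|t|$ and $\cE(yt)\le(1\vee|y|)\cE(t)$. For $w\ge0$, the function $w^2(1\wedge|t|w)$ is within a factor of two of the convex function $|t|w^3/(1+|t|w)$. Jensen's inequality therefore gives
\begin{equation}\label{eq:jensen}
\E_\pi\big[\bar Y^2(1\wedge|t|\bar Y)\big]\le C\cE(t).
\end{equation}

\textbf{Step 2}: We bound the Fourier kernel. For complex functions, put $\norm g_*=\sup|g|/W^2$, $\Pi g=\pi(g)$ and $\cP_tg(\theta)=\E_\theta[e^{itY}g(\theta_{T_1})]$. Note that $\norm{I-\Pi}_*\le3$ and $\norm{\cP_t1-1}_*\le Ct^2$. Given $\epsilon\in(0,1)$, use~\eqref{eq:Wmix} to choose $C_1$ with $\norm{\cP_0-\Pi}_*\le\epsilon$. Splitting according to whether $|t|W(\theta_{T_1})\le\epsilon$ gives
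\[
\E_\theta\big[|e^{itY}-1|W(\theta_{T_1})^2\big]\le C\epsilon W(\theta)^2+2\cE(t)/\epsilon+2\epsilon W(\theta)^2 .
\]
Fix a small structural $\epsilon$. Then $\norm{\cP_t-\Pi}_*\le\frac1{12}$ whenever $\cE(t)\le c_0$, for a small structural $c_0$. We consider only such $t$ below; they satisfy $|t|\le\cE(t)$.

\textbf{Step 3}: We expand the characteristic function. Write $n=mT_1+n'$ with $0\le n'<T_1$, and let $g_0(\theta)=\E_\theta\exp\{it(S_{n'}(\phi)-\hat h(\theta))/T_1\}$. Then $\norm{g_0-1}_*\le C|t|$, and by~\eqref{eq:mart},
\[
\E_{\theta_0}e^{itS_n(\phi)/T_1}=e^{it\hat h(\theta_0)/T_1}\,\cP_t^mg_0(\theta_0).
\]
We write inductively $\cP_t^jg_0=z_j(1+v_j)$ with $z_j\ne0$ and $\pi(v_j)=0$. At the start, $z_0=1+O(|t|)$ and $\norm{v_0}_*\le C|t|$. The ratio $\lambda_j=z_{j+1}/z_j$ and the function $v_{j+1}$ are given by
\[
\lambda_j=\E_\pi e^{itY}+\E_\pi\big[(e^{itY}-1)v_j(\theta_{T_1})\big],\qquad
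\lambda_jv_{j+1}=(I-\Pi)\big[\cP_t1-1+(\cP_t-\Pi)v_j\big].
\]
By Taylor's formula and~\eqref{eq:jensen},
\[
|\lambda_j-1+\varsigma^2t^2/2|\le C\cE(t)\big(t^2+\norm{v_j}_*\big).
\]
If $c_0$ is small and $\norm{v_j}_*\le1$, then $|\lambda_j-1|\le\frac12$, and so $\norm{v_{j+1}}_*\le\frac12\norm{v_j}_*+Ct^2\le1$. The induction therefore continues, and $\norm{v_j}_*\le C(2^{-j}|t|+t^2)$. Summing $\log\lambda_j$ over $j<m$ gives
\begin{equation}\label{eq:cf}
\E_{\theta_0}e^{itS_n(\phi)/T_1}
=\exp\Big\{-\frac{n\varsigma^2t^2}{2T_1}+O\Big(\frac n{T_1}t^2\cE(t)\Big)\Big\}\big(1+O(|t|V(\theta_0))\big).
\end{equation}

\textbf{Step 4}: We apply the smoothing inequality. Put $t_n=T_1/(\sigma\sqrt n)$ and $\cL=\cE(t_n)/\varsigma^2$. Since $T_1\le CT$, it suffices to prove $\Delta_n(\phi)\le CV(\theta_0)\cL$. We may assume $\cL\le c_1$ for a small structural $c_1$, and then $t_n\le\cE(t_n)\le C\cL$.

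For $|y|\le c_1/\cL$ we have $\cE(yt_n)\le(1\vee|y|)\varsigma^2\cL\le c_0$. At $t=yt_n$, the error in the exponent of~\eqref{eq:cf} is at most $Cy^2(1\vee|y|)\cL\le y^2/4$. So the characteristic function $\varphi_n$ of $S_n(\phi)/(\sigma\sqrt n)$ satisfies
\[
|\varphi_n(y)-e^{-y^2/2}|\le CV(\theta_0)\,\cL\,(|y|+|y|^3)\,e^{-y^2/4}.
\]
Esseen's inequality \cite[Section XVI.3]{Fel71} states that, for every $A>0$,
\[
\Delta_n(\phi)\le C\int_{-A}^A|\varphi_n(y)-e^{-y^2/2}|\,\frac{dy}{|y|}+\frac CA .
\]
Taking $A=c_1/\cL$ completes the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:pr} and Corollary~\ref{cor:ci}}

\begin{proof}[Proof of Theorem~\ref{thm:pr}(a)]
Since $|\phi_v/R|\le V^{1/2}$, Theorem~\ref{thm:clt} gives $\sigma^2(\phi_v)\le CR^2T\le\Lambda^C$.

For the lower bound, replace $v$ by $-v$ if necessary so that $\pi(\phi_v)\le0$. Let $h$, $\hat h$ and $\cM_n$ be as in~\eqref{eq:mart} for $\phi=\phi_v$, and view $h,\hat h$ as functions of the rescaled variable. With $z=Nv$, we have $h\ge\eta r_0N/2$ on $B(z,N/2)$.

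\textbf{Step 1}: \emph{There is a set $Q$ with $B(z,cN)\subset Q\subset B(z,N/2)$ and the following property. If $x\in Q$, $A\subset Q$ and $|A|\ge|Q|/2$, then with probability at least $c$ the chain from $x$ visits $A$ at a time in $[cN^2,N^2]$, before leaving $B(z,N/2)$.}

For bounded $N$, take $Q=B(z,\frac12)$ and use a single step. For large $N$, take an admissible cube with center $z$ and side $\ell\in(\epsilon N/2,\epsilon N]$, where $\ell\ge1$, and work with $\tilde P$. By Lemma~\ref{lem:local}(d), with probability at least $c$ the chain is in $B(x,\ell)$ at time $\lceil\ell^2\rceil$. By Lemmas~\ref{lem:local}(b) and~\ref{lem:growth}, with probability at least $c$ it then enters $Q$ and hits $A$ within $C\ell^2$ further steps. These constants do not depend on $\epsilon$. By Lemma~\ref{lem:local}(a), the probability of leaving $B(z,N/2)$ during this time is at most $C\epsilon^2$. A small structural $\epsilon$ proves the claim.

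\textbf{Step 2}: Start the chain from $\pi$. Since $\pi(V)\le2$, we have $\norm{X_0}\le2D_0$ with probability at least $\frac34$. Apply Lemma~\ref{lem:barrier} with $r=N/4$, $D=2D_0$ and $m=M$. It brings the chain into $B(0,N/4)$ within $\Lambda^C/\eta$ steps with probability at least $\Lambda^{-C}$. From there, Lemma~\ref{lem:local}(b) with $D=5N/4$ brings it into $Q$ within $CN^2$ steps with probability at least $c$, without leaving $B(0,3N)\subset B(0,3D_0)$.

Let $\mu$ be a median of $\hat h$ on $Q$. Apply Step 1 first to $Q\cap\{\hat h\le\mu\}$ and then to $Q\cap\{\hat h\ge\mu\}$, and call the two visiting times $\tau_1$ and $\tau_2$. On an event of probability at least $\Lambda^{-C}$, we have $\tau_2\le n_1:=\lceil\Lambda^C/\eta\rceil$ and
\[
\cM_{\tau_2}-\cM_{\tau_1}\ge\sum_{k=\tau_1}^{\tau_2-1}h(X_k)\ge c\eta N^3 .
\]
Kolmogorov's maximal inequality gives $n_1\sigma^2(\phi_v)\ge\Lambda^{-C}\eta^2N^6$. Hence $\sigma^2(\phi_v)\ge\Lambda^{-C}(\eta N^2)^3$, and~\eqref{eq:scales} finishes the proof.
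\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pr}(b)]
Write $p=2+\delta$ and $\varrho=\norm\theta$. We use the inequality
\[
\norm{\theta+y}^p\le\varrho^p+p\varrho^\delta\ip\theta y+C\big(\varrho^\delta\norm y^2+\norm y^p\big).
\]
For $\eta\le\eta_1$ small, it gives
\[
\E_\theta\norm{\theta_1}^p\le(1-2\alpha\eta+C\eta^2)\varrho^p+C\eta s\varrho^\delta+C\eta^p\le(1-\alpha\eta)\varrho^p+C\eta,
\]
where the last step is Young's inequality. Iterating from $\theta_0=0$ and using Proposition~\ref{prop:erg} on truncations of $\varrho^p$, we get $\pi(\varrho^p)\le C$.

Next we bound $\cE(t)$ for $W=V^{1/2}$ and $t>0$. Put $\ell=R/t$, $m(\varrho)=1\wedge\frac\varrho\ell$ and $\Psi(\theta)=\varrho^3/(\ell+\varrho)$. Direct differentiation shows that $\nabla\Psi(\theta)=\chi(\varrho)\theta$ with $m\le\chi\le3m$, and that $\norm{\nabla^2\Psi(\theta)}\le6m(\varrho)$. Also $m(\varrho+u)\le m(\varrho)+(u/\ell)^\delta$ for $u\ge0$. Taylor's formula yields
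\[
P\Psi-\Psi\le-\alpha\eta\varrho^2m+3\eta\beta m+C\eta^2(1+\varrho^2)m+C\eta^p\ell^{-\delta}(1+\varrho^p).
\]
The left side has $\pi$-mean zero, and $\pi(m)\le R/\ell=t$. So for small $\eta_1$,
\[
\pi(\varrho^2m)\le Cst+C\eta^{1+\delta}\ell^{-\delta}\le CR^2\big(t+(\sqrt\eta\,t)^\delta\big).
\]
Treating $\varrho\le R$ and $\varrho>R$ separately, we conclude that $\cE(t)\le C(t+(\sqrt\eta\,t)^\delta)$.

Now apply Theorem~\ref{thm:clt} to $\phi=\phi_v/R$. By part (a), $\sigma^2(\phi)\ge\Lambda^{-C}/\eta$. So $T/\sigma^2\le\Lambda^C$ and $T/(\sigma\sqrt n)\le\Lambda^C/\sqrt{n\eta}$. It follows that $\Delta_n(\phi_v)\le V(\theta_0)\Lambda^C\cE\big((n\eta)^{-1/2}\big)$, which gives~\eqref{eq:pr}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
By Lemma~\ref{lem:drift}, $\E V(\theta_k)\le3$ for $k\ge k_0$. Let $Z_j=\sqrt n(A_j-\pi(\phi_v))/\sigma(\phi_v)$. Condition on the past at the start of the last block and apply~\eqref{eq:pr}, then repeat for each earlier block. This gives
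\[
\Big|\PP(Z_1\le z_1,\dots,Z_J\le z_J)-\prod_{j=1}^J\Phi(z_j)\Big|\le3Je_n .
\]
The claim follows from the continuous mapping theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the noise $\xi$ be uniform on $B(0,33)$, with covariance $\nu^2I$. Take $\alpha=\bar\beta=r_0=1$, $L=16$, $L_\xi=33^2$ and $\bar\eta=1/(L^2+L_\xi)$. Choose $s_0\le\bar\eta$ so small that $3R\le1$. Then Assumption~\ref{as:growth} implies Assumption~\ref{as:noise} with $\varkappa(\epsilon)=1\wedge(\epsilon/|B(0,33)|)$.

Let $v$ be the first coordinate vector and write $x=\ip v\theta$. In each case below $\nabla f$ is odd, so $\pi$ is symmetric by uniqueness. Hence $\pi(\phi_v)=0$ and $\pi(x>0)\le\frac12$. It therefore suffices to show that
\begin{equation}\label{eq:goal}
\PP\big(\ip v{\theta_k}>0\text{ for all }k\le c\Lambda^c/\eta\big)\ge\tfrac34 .
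\end{equation}
We use a consequence of optional stopping. Suppose $F\ge0$ and $PF\le F+u$ on a set $D\ni\theta_0$, and $F\ge F_*$ at the first exit from $D$. Then the chain leaves $D$ by time $n$ with probability at most $(F(\theta_0)+nu)/F_*$. Below, $K_1$ and $K_2$ are large constants.

\textbf{Case 1}: $\beta\ge K_1\eta$. Put $\bar\omega=\omega\vee\sqrt\beta$, $\rho=\beta/(4\bar\omega)$ and
\[
f(\theta)=\frac{\norm\theta^2}2-\int_0^x\frac{\beta y}{y^2\vee\rho^2}\,dy,\qquad\theta_0=\sqrt\beta\,v .
\]
Assumption~\ref{as:diss} is immediate. The integrand has the sign of $y$. Its absolute value is at most $4\omega$ if $\omega\ge\sqrt\beta$, and at most $16|y|$ otherwise. So Assumption~\ref{as:growth} holds.

On $D=\{x>\rho\}$, one step maps $x$ to $x(1+z)$, where $z=-\eta+\eta\beta/x^2-\eta\ip v\xi/x$. Since $\rho\ge\beta/4$, we have $|z|\le C\eta/\beta$ and $\E z^2\le C\eta^2(1+x^{-2})$. Put $q=\epsilon\beta/\eta$, with $\epsilon$ small and $K_1=8/\epsilon$, so that $q\ge8$ and $q|z|\le\frac12$. Then
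\[
\E(1+z)^{-q}-1\le-q\,\E z+Cq^2\E z^2\le q\eta\Big(2-\frac\beta{2x^2}\Big),
\]
which is nonpositive for $x\le\sqrt\beta/2$. Hence $F=(2|x|/\sqrt\beta)^{-q}$ satisfies $PF\le F+2q\eta$ on $D$. Also $F(\theta_0)\le1$, and $F\ge J^q$ at the exit, where $J=2\bar\omega/\sqrt\beta\ge2$. Since $2q\le J^{q/2}$, the exit probability is at most $\frac14$ for $n\le J^{q/2}/(8\eta)$. Finally, $J^2\ge2+\omega^2/s$ and $q\ge\epsilon M/2$, so $J^{q/2}\ge\Lambda^{\epsilon/8}$. This proves~\eqref{eq:goal}.

\textbf{Case 2}: $\beta<K_1\eta$ and $J:=(\omega^2/\eta)^{1/4}\ge K_2$. Here $\Lambda\le J^C$. Put $r=\norm\theta$, $\rho=\sqrt\eta/J$, $g(\theta)=1-x^2/r^2$ and
\[
f(\theta)=\frac{r^2}2+\omega\,(r\wedge\rho)\,g(\theta),\qquad\theta_0=\sqrt\eta\,v .
\]
Set $f(0)=0$ and $\nabla f(0)=0$, and use the outer gradient on the sphere $r=\rho$. We have $0\le g\le1$, $\ip\theta{\nabla g}=0$, $\norm{\nabla g}^2=4g(1-g)/r^2$ and $\norm{\nabla^2g}\le C/r^2$. It follows that $\ip\theta{\nabla f}\ge r^2$ and $\norm{\nabla f}\le r+2\omega$, so Assumptions~\ref{as:growth} and~\ref{as:diss} hold.

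Let $D=\{r>\rho,\ g<\frac34\}$. Since $\omega\rho=\eta J$, one step from $\theta\in D$ leads to
\[
\theta_+=(1-\eta)\theta-\eta\zeta,\qquad\zeta=\eta J\nabla g(\theta)+\xi,\qquad\norm\zeta\le34 .
\]
As $\omega\le1$, we have $\eta\le J^{-4}$ and $\eta/r\le1/J$, so $\norm{\theta_+-\theta}\le35r/J$. On $D$ we have $|x|>r/2$. So for large $K_2$, the sign of $x$ cannot change in a step from $D$.

First consider the radius. Write $\norm{\theta_+}^2=r^2(1+z)$. Then $|z|\le C/J$ and $z=-2\eta\ip\theta\xi/r^2+O(\eta+\eta^2/r^2)$, and
\[
\E z\ge-2\eta+\frac{d\nu^2\eta^2}{r^2},\qquad
\E z^2\le\frac{9\nu^2\eta^2}{2r^2}+C\eta^2+\frac{C\eta^4}{r^4}.
\]
We have $(1+z)^{-1}=1-z+z^2/(1+z)$ and $d\ge5$. So for large $K_2$, $\E(1+z)^{-1}\le1+C\eta-\nu^2\eta^2/(4r^2)$. Thus $F_1=\eta/r^2$ satisfies
\[
PF_1-F_1\le\eta\big(CF_1-\nu^2F_1^2/4\big)\le C\eta\qquad\text{on }D .
\]

Next consider the angle. Let $F_2=e^{\lambda(g-1/2)}$ with $\lambda=\epsilon J$ and $\epsilon$ small. By homogeneity, $g(\theta_+)=g(\theta-\eta\zeta/(1-\eta))$. Hence $|g(\theta_+)-g(\theta)|\le C\eta/r\le1/\lambda$, and Taylor's formula gives
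\[
PF_2-F_2\le\lambda F_2\,\frac{\eta^2}{r^2}\big[-4Jg(1-g)+C(1+\lambda)\big]\qquad\text{on }D .
\]
For small $\epsilon$ and large $K_2$, the bracket is negative when $\frac14\le g<\frac34$. When $g<\frac14$, the right side is at most $CJ^4e^{-\epsilon J/4}\eta\le C\eta$.

So $F=F_1+F_2$ satisfies $PF\le F+C\eta$ on $D$. Also $F(\theta_0)\le2$, and at the exit $F\ge J^2\wedge e^{\epsilon J/4}=J^2$ for large $K_2$. The exit probability is at most $\frac14$ for $n\le cJ^2/\eta$, which proves~\eqref{eq:goal}.

\textbf{Case 3}: In the remaining case, $\Lambda\le C$. Take $f(\theta)=\norm\theta^2/2$ and $\theta_0=4\nu\sqrt\eta\,v$. The martingale $(1-\eta)^{-k}\ip v{\theta_k}$ starts at $4\nu\sqrt\eta$ and has variance at most $2\nu^2\eta$ for $k\le1/(2\eta)$. By Kolmogorov's maximal inequality, it stays positive up to that time with probability at least $\frac78$. This proves~\eqref{eq:goal}.
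\end{proof}

\end{document}
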